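\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\poa}{\mathsf{PoA}}
\newcommand{\mix}{\mathsf{PoA}^{\mathrm{mix}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Autobidding with User Costs and Multiple Slots:\\
Tight Bounds for Local Anonymous Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deng, Mao, Mirrokni, Zhang and Zuo showed that one cost multiplier per auction guarantees half of the optimal welfare in single-slot autobidding auctions with user costs. We determine how far this extends to $k$ identical slots. Our mechanisms, like theirs, are local and anonymous: each auction knows the multiset of its own values and costs, but not who holds which value, and nothing about other auctions. The best price of anarchy of VCG with a deterministic cost multiplier chosen in this way is exactly $1/(k+1)$. An additive reserve achieves $1/H_k$, where $H_k$ is the harmonic number. Our main result is that this is asymptotically optimal, including the leading constant: no local anonymous truthful threshold mechanism whose prices cover user costs guarantees more than $(1+o(1))/\ln k$. For deterministic mechanisms, this holds when all bidders are value maximizers. For randomized mechanisms, it holds when utility maximizers may also be present.
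\end{abstract}

\section{Introduction}

Many online advertisers leave their bidding to automated agents. A typical agent is a {\em value maximizer}: it buys as much value as it can subject to a return-on-investment (ROI) constraint that spans all of its auctions. Such an agent uses what it saves in one auction to overpay in another, which makes the VCG auction inefficient. The loss is nevertheless bounded. VCG achieves half of the optimal welfare with one slot per auction~\citep{ABM19}, and also with any number of slots~\citep{DMMZ21}.

\paragraph{User Costs.}
An ad also imposes a cost on the user who sees it. \citet{DMMZZ23} showed that once this cost is counted, VCG has no positive guarantee. They gave two remedies for single-slot auctions. The first scales costs by an auction-dependent multiplier and guarantees $1/2$. The second uses bidder-dependent multipliers and guarantees $1/4$. Besides having the better bound, the first is {\em anonymous}, since it ignores identities, and {\em local}, since it is tuned using only the values and costs in the auction at hand. They asked whether other variants of VCG do better.

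\paragraph{Challenges from Multiple Slots.}
A page usually carries several ads, and one multiplier cannot suit all of them. But an anonymous mechanism is not limited to one parameter. If it knows the list of values and the other bidders are truthful, it can identify a bidder's value by elimination and charge exactly that~\citep{TW14}. Only overbidding can upset this inference. Overbidding, in turn, must satisfy the ROI constraints, and the mechanism can penalize it. A lower bound therefore has to find equilibria that survive every such system of penalties.

\paragraph{Our Results.}
We give tight bounds on the price of anarchy (PoA) with $k$ slots. The two guarantees below hold for arbitrary click rates, and the matching impossibility results use identical slots.
\begin{itemize}
    \item For VCG with a cost multiplier chosen deterministically from the multiset of an auction's values and costs, the optimal PoA is exactly $1/(k+1)$ (Section~\ref{sec:mult}). The guarantee of \citet{DMMZZ23} is the case $k=1$, and no other such choice improves it.
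    \item VCG with an additive reserve on cost-adjusted bids has PoA at least $1/H_k$, where $H_k=\sum_{s\le k}1/s$ (Section~\ref{sec:reserve}).
    \item Our main result is that every local anonymous truthful mechanism whose prices cover user costs has PoA at most $1/(\ln k-O(\ln\ln k))$ (Section~\ref{sec:main}). Prices may depend on the other bids in any way, even discontinuously; we use the convention that a bid equal to its price wins when slots are plentiful. For randomized mechanisms, the bound concerns markets that may also contain utility maximizers. Our guarantees hold in these markets too.
\end{itemize}
In contrast, the $1/4$ guarantee of the bidder-dependent mechanism survives with any number of identical slots (Section~\ref{sec:bidder}). So from four slots on, it is the better of the two remedies in the worst case.

\subsection{Related Work}

\citet{AS07} studied user costs with utility maximizers. For value maximizers, \citet{ABM19} established the optimality of uniform bidding, and we use their duality argument to verify equilibria. \citet{DMMZ21} and \citet{BDMMZ21} improve the welfare of position auctions with boosts and reserves that depend on each bidder's own value, and hence are not anonymous. The latter paper also studies mixed populations. \citet{LMP22} prove a barrier of $1/2$ for a broad class of anonymous randomized auctions without costs or value information. See \citet{survey} for a survey. We know of no earlier tight bounds for anonymous multi-slot auctions with autobidders and user costs.

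Logarithmic losses are familiar from revenue maximization. A single price extracts a $1/H_k$ fraction of $k$ known values (see \citealp{GHW01,TW14}), and Section~\ref{sec:reserve} is an application of this fact. For anonymous pricing under priors, see \citet{JJLZ22} and \citet{JL26}.

The closest work to our main theorem is by \citet{TW14}. They show that anonymous truthful auctions can lose a logarithmic factor of revenue under uniform priors, but lose nothing when values are known exactly. Our Lemma~\ref{lem:hide} shares their idea that the other bids may fail to reveal a bidder's type. In our setting, however, the values are known exactly, so the uncertainty must come from equilibrium bids. Showing that bidders can afford these bids (Lemma~\ref{lem:source}) is the main step of our proof.

\section{Preliminaries}

\paragraph{Position auctions with user costs.}
An instance has finitely many bidders and auctions. Auction $j$ has a frequency $w_j>0$ and a set of participants. Participant $i$ has a value $v_{i,j}>0$, a public user cost $c_{i,j}>0$, and a {\em margin} $u_{i,j}=v_{i,j}-c_{i,j}$. There are $k$ slots with click rates $\gamma_1\ge\dots\ge\gamma_k>\gamma_{k+1}=0$, and each participant gets at most one. The slots are {\em identical} if $\gamma_1=\dots=\gamma_k=1$. We write $b_{i,j}$, $x_{i,j}$ and $p_{i,j}$ for the bid, the expected click rate received, and the expected payment. The welfare and the optimal welfare are
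\[
    W=\sum_{i,j}w_jx_{i,j}u_{i,j},\qquad \opt=\sum_jw_j\sum_{s\le k}\gamma_su_{(s),j},
\]
where $u_{(s),j}$ is the $s$-th largest positive margin in $j$, or $0$ if there is none. We drop subscripts when no confusion can arise. Mechanisms do not see frequencies. For a mechanism that is invariant under a change of currency, frequencies can be absorbed into values and costs.

\paragraph{Bidders and the price of anarchy.}
The {\em slack} of bidder $i$ is $\sum_jw_j(x_{i,j}v_{i,j}-p_{i,j})$. A value maximizer maximizes $\sum_jw_jx_{i,j}v_{i,j}$ subject to the ROI constraint that her slack is nonnegative. She bids $b_{i,j}=\theta_iv_{i,j}$ for a bid multiplier $\theta_i\ge1$. All our mechanisms are truthful for quasilinear bidders, and a utility maximizer bids her values. In an {\em equilibrium}, every bidder is best responding. The equilibria we construct are stable even against non-uniform deviations.

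The $\poa$ of a mechanism is the infimum of $W/\opt$ over instances with $\opt>0$ and their equilibria, when all bidders are value maximizers. We write $\mix$ for the same infimum when bidders may be of either type. Thus $\mix\le\poa$.

\paragraph{VCG with floors.}
Given floors $r_i\ge c_i$ in an auction, the {\em score} of participant $i$ is $b_i-r_i$. Negative scores are discarded, and slots are assigned in order of score. Let $q_t$ be the $t$-th highest remaining score, or $0$ if there is none. The winner $i$ of slot $s$ pays
\begin{equation}\label{eq:vcg}
    p_i=\gamma_sr_i+\sum_{t=s}^k(\gamma_t-\gamma_{t+1})\,q_{t+1}.
\end{equation}
This mechanism is truthful for any fixed floors.

\paragraph{Local anonymous mechanisms.}
Consider identical slots. We call a truthful mechanism {\em local anonymous} if, in every auction with at most $k$ participants, each participant has a random threshold $T\in[0,\infty]$ satisfying the following.
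\begin{enumerate}
    \item[(i)] With bid $b$, she receives $x=\Pr[T\le b]$ and pays $p=\Ex[T\one\{T\le b\}]$.
    \item[(ii)] The distribution of $T$ depends only on her cost, the multiset of (value, cost) pairs of all participants, and her {\em view}, which is the multiset of (bid, cost) pairs of the other participants.
    \item[(iii)] $T$ is never below her user cost.
\end{enumerate}
The mechanism is {\em deterministic} if every such distribution is a point mass. By \citet{M81}, a truthful mechanism that charges nothing for a zero bid has form (i), except at the jumps of $x$. So (i) only adds the convention that a bid equal to the threshold wins. The conditions hold for VCG with floors $(1+\alpha)c_i$ or $c_i+r$, where $\alpha,r\ge0$ are computed from the multiset in (ii). As in \citet{DMMZZ23}, the value information is given to the mechanism and does not depend on the bids.

\section{Challenges Posed by Multiple Slots}

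Call payments minus user costs the {\em net revenue}. The analysis of auction-dependent multipliers by \citet{DMMZZ23} rests on the following identity.

\begin{lemma}\label{lem:rev}
    Welfare equals net revenue plus total slack. In equilibrium, it is therefore at least the net revenue.
\end{lemma}
\begin{proof}
    Sum $xu=(p-xc)+(xv-p)$ over bidders and auctions. Slack is nonnegative by the ROI constraint for value maximizers, and by individual rationality for utility maximizers.
\end{proof}

This suggests a plan for a lower bound: find bids under which net revenue is small, and let the bidders waste their slack on ads with negative margins. Truthful bids will not do. If all costs are equal and a view consists of all the known values but one, the mechanism can charge the missing value. So we add decoys, who overbid in order to look like bidders with high margins.

The difficulty is that decoys may pay more than their values. They need slack from other auctions, where they bid with the same multiplier. A mechanism could try to offer good prices only at views that look truthful, and prices meant to overcharge at all other views. If this left overbidders with no slack, the decoys could not exist in equilibrium.

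We show that such a policy cannot work. A chain of overbidders, each imitating the next, gives the last of them the view of a low-valued truthful bidder, and so a good price. To recover her gain, the mechanism must sell to the members of the chain. That creates good prices at new views, which several chains together can exploit. The required probability of sale then grows until it exceeds one.

\section{Our Mechanisms and Lower Bounds}

\subsection{From Single Auctions to Equilibria}

A {\em scene} is one auction with identical slots, with a bid multiplier attached to each participant. Participants with multiplier $1$ are {\em truthful}, and the others are {\em overbidders}. In all scenes we use, outcomes do not depend on identities. For a fixed mechanism and each $\theta>1$, let
\[
    S_\theta=\sum_{i:\,\theta_i=\theta}(x_iv_i-p_i),\qquad
    Y=\sum_{i:\,\theta_i=1}x_iu_i+\sum_{i:\,\theta_i>1}(p_i-x_ic_i).
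\]
The welfare of the scene is $Y+\sum_\theta S_\theta$. Since $p_i\le x_ib_i$, a participant adds at most $x_i(b_i-c_i)$ to $Y$, and her slack is at least $-(b_i-v_i)$.

A {\em family} is a finite collection of scenes with positive weights. Its quantities $S_\theta$, $Y$ and $\opt$ are the weighted sums. It is {\em balanced} if $S_\theta=0$ for all $\theta>1$.

\begin{lemma}\label{lem:assemble}
    For a truthful mechanism, a balanced family with $\opt>0$ gives $\mix\le Y/\opt$. If every truthful participant either wins surely or cannot win without paying more than her value, then also $\poa\le Y/\opt$.
\end{lemma}
\begin{proof}
    Let $n$ be the largest number of participants in a scene, and label the participants of each scene by distinct elements of $\mathbb{Z}_n$. For every multiplier $\theta>1$ in use, create value maximizers $(\theta,a)$, $a\in\mathbb{Z}_n$, who bid with multiplier $\theta$. Replace a scene of weight $w$ by $n$ auctions of frequency $w/n$, indexed by $t\in\mathbb{Z}_n$. In auction $t$, an overbidder with label $a$ and multiplier $\theta$ is played by $(\theta,a+t)$. Each truthful participant is played by a new bidder who appears nowhere else. This instance has welfare $Y$ and optimal welfare $\opt$.

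    Bidder $(\theta,a)$ plays every role with multiplier $\theta$ once, so her slack is $S_\theta/n=0$. Let $V$ be her total value, and suppose a deviation yields value $V'$ and slack $S'\ge0$. Her current bids are optimal for a quasilinear bidder whose values are $\theta$ times hers. Hence $(\theta-1)V\ge(\theta-1)V'+S'$, and so $V\ge V'$.

    The truthful bidders are best responding as utility maximizers. Each has only one auction, so under the additional hypothesis they are also best responding as value maximizers.
\end{proof}

\subsection{Auction-Dependent Cost Multipliers}
\label{sec:mult}

A {\em multiplier rule} maps the multiset of (value, cost) pairs in an auction to a number $\alpha\in[0,\infty]$, and runs VCG with floors $(1+\alpha)c_i$.

\paragraph{The mechanism.}
If no margin is positive, set $\alpha=\infty$. Otherwise, let $i^*$ have the largest margin, with ties broken by cost, and set
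\[
    \alpha=\frac{k}{k+1}\cdot\frac{u_{i^*}}{c_{i^*}}.
\]
For $k=1$, this is the formula of \citet{DMMZZ23}.

\paragraph{Analysis of the mechanism.}
This rule is optimal for every $k$.

\begin{theorem}\label{thm:mult}
    For all $k\ge1$ and all click rates, the rule above has $\mix\ge1/(k+1)$. With $k$ identical slots, every multiplier rule has $\poa\le1/(k+1)$.
\end{theorem}
\begin{proof}
    For the guarantee, fix an auction with $u=u_{i^*}>0$. The score of $i^*$ is at least $u/(k+1)$. Let $s$ be her slot, with $s=k+1$ if she loses. Then $q_t\ge u/(k+1)$ for $t\le s$. By \eqref{eq:vcg}, the net revenue is at least
    \[
        \gamma_s\frac{ku}{k+1}+\sum_{t<s}(\gamma_t-\gamma_s)\frac{u}{k+1}
        =\frac{u}{k+1}\Big(\sum_{t<s}\gamma_t+(k-s+1)\gamma_s\Big)
        \ge\frac{u}{k+1}\sum_{t\le k}\gamma_t.
    \]
    The optimal welfare of the auction is at most $u\sum_t\gamma_t$, so Lemma~\ref{lem:rev} gives the claim.

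    For the impossibility, let $M$ be large; constants in $O(\cdot)$ may depend on $k$ in this proof. All scenes use the following auction, whose optimal welfare is $k$.
    \begin{center}
    \begin{tabular}{|c|c|c|c|}
        \hline
        & Main bidder $i=1,\dots,k$ & Each of $k$ fillers & One spoiler\\
        \hline
        Value & $M^i+1$ & $2/M$ & $M$\\
        \hline
        Cost & $M^i$ & $1/M$ & $2M$\\
        \hline
    \end{tabular}
    \end{center}
    Let $\alpha$ be the rule's choice. If $\alpha>1$, all truthful scores are negative, and truthful bidding is an equilibrium with zero welfare. So assume $\alpha\le1$. Main bidder $i$ has truthful score $\sigma_i=1-\alpha M^i$, and a filler has truthful score $f=(1-\alpha)/M\ge0$.

    In each scene, exactly $k$ participants use $\theta=2M$ and the rest are truthful. Overbidders have scores above $1$, while truthful scores are at most $1$. So the overbidders win, no loser can win at a price at most her value, and the second part of Lemma~\ref{lem:assemble} applies. Each winner pays $(1+\alpha)c_i+q$, where $q=q_{k+1}\le1$. Her slack is her truthful score minus $q$.

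    In scene $A_r$, the overbidders are main bidders $1,\dots,r$ and $k-r$ fillers. It has $S_\theta\le k$. In scene $C$, they are the spoiler and $k-1$ fillers. It has negative welfare and $S_\theta\le-M$. Thus any $A_r$ with $S_\theta\ge0$ can be balanced by adding $C$ with weight at most $k/M$.

    Let $\ell$ be the number of main bidders with $\sigma_i>f$. If $\ell=0$, then $A_0$ has $q\le f$, so $S_\theta\ge0$. Its welfare is $k/M$, and balancing it gives $\poa\le1/M$.

    If $\ell=1$, then $S_\theta$ equals $\sigma_1-f$ in $A_1$ and $k(f-\sigma_1)$ in $A_0$. Give these scenes weights $k$ and $1$. The family is balanced, with welfare $k+k^2/M$ and optimal welfare $k(k+1)$.

    If $\ell\ge2$, put $\lambda=\alpha M^\ell<1$. Then $\alpha<1/M$, so $C$ has $Y=O(1)$, and balancing adds only $O(1/M)$ to $Y$. There are two cases.
    \begin{itemize}
        \item $\lambda\le k/(k+1)$. Scene $A_\ell$ has $q=f$, $S_\theta>0$ and $Y=\lambda+O(1/M)$.
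        \item $\lambda>k/(k+1)$. Scene $A_{\ell-1}$ has $q=1-\lambda$ and $Y=k(1-\lambda)+O(1/M)$, where $k(1-\lambda)<k/(k+1)$. Its welfare is at least $1$, so $S_\theta>0$ for large $M$.
    \end{itemize}
    Either way, we obtain a balanced family with $Y\le k/(k+1)+O(1/M)$ and $\opt\ge k$.

    In all cases $\poa\le1/(k+1)+O(1/M)$. Let $M\to\infty$.
\end{proof}

\subsection{Auction-Dependent Reserves}
\label{sec:reserve}

The example above has equal margins and very different costs. An additive reserve is unaffected by such differences.

\paragraph{The mechanism.}
Let $\Gamma_s=\gamma_1+\dots+\gamma_s$. In each auction, choose $s^*\le k$ to maximize $\Gamma_su_{(s)}$, and run VCG with floors $c_i+u_{(s^*)}$.

\paragraph{Analysis of the mechanism.}
The classical single-price argument applies.

\begin{theorem}\label{thm:reserve}
    For all $k\ge1$ and all click rates, this mechanism has $\mix\ge1/H_k$.
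\end{theorem}
\begin{proof}
    Net revenue is nonnegative in every auction. If some margin is positive, at least $s^*$ participants have nonnegative scores, so the net revenue is at least $P=\Gamma_{s^*}u_{(s^*)}$. The optimal welfare of the auction is $\sum_s\gamma_su_{(s)}\le P\sum_s\gamma_s/\Gamma_s\le PH_k$. Apply Lemma~\ref{lem:rev}.
\end{proof}

\subsection{General Local Anonymous Mechanisms}
\label{sec:main}

We now show that no local anonymous mechanism improves on this guarantee by more than a factor of $1+o(1)$.

\begin{theorem}\label{thm:main}
    There is an absolute constant $K$ such that, for all sufficiently large $k$, every local anonymous mechanism for $k$ identical slots satisfies
    \[
        \mix\le\frac{1}{\ln k-K\ln\ln k}.
    \]
    If the mechanism is deterministic, the same bound holds for $\poa$.
\end{theorem}

Fix the mechanism. Let $\rho$ be its $\poa$ if it is deterministic, and its $\mix$ otherwise. All scenes below have at most $k$ participants and all costs equal to $1$, so a view is just a multiset of bids. In the deterministic case, a truthful loser has a threshold strictly above her value. Hence in both cases, Lemma~\ref{lem:assemble} gives $\rho\le Y/\opt$ for balanced families. Also, $Y\ge0$ by (iii). Set
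\[
    D=\lceil\ln k\rceil,\qquad R=D^5,\qquad \bar\theta=2^{1/(R+D)}.
\]
We assume throughout that $k$ exceeds a suitable absolute constant.

The proof uses three lemmas. The first shows that surplus slack can be wasted.

\begin{lemma}\label{lem:burn}
    If a family has $\opt>0$ and $S_\theta\ge0$ for all $\theta>1$, then $\rho\le Y/\opt$.
\end{lemma}
\begin{proof}
    Take $\theta$ with $S_\theta>0$, and let $0<\eta<\theta-1$. Consider a scene with one truthful participant of value $1+\eta$, and one participant of value $(1+\eta)/\theta<1$ and multiplier $\theta$. They have the same bid and the same view, so they win with the same probability $x$.

    If $x=0$, this scene alone is balanced and shows that $\rho\le0$. Otherwise, by (iii), it has
    \[
        S_\theta\le-x\Big(1-\frac{1+\eta}{\theta}\Big)<0,\qquad Y\le2\eta x.
    \]
    Add it to the family with the weight that makes $S_\theta$ zero. For each unit of slack removed, $Y$ rises by at most $2\eta/(1-(1+\eta)/\theta)$, and $\opt$ does not fall. Do this for every such $\theta$, and let $\eta\to0$.
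\end{proof}

The second lemma shows that a good mechanism cannot deny slack to overbidders.

\begin{lemma}\label{lem:source}
    Suppose $\rho\ge1/D$. For every $\theta\in(1,\bar\theta]$, there is a scene that uses only the multipliers $1$ and $\theta$ and has $S_\theta>0$ and $Y\le D^{12}S_\theta$.
\end{lemma}
\begin{proof}
    Put $\delta=\theta-1$. Consider the auction with $D+1$ participants of value $\theta^a$ for each {\em rung} $a=0,\dots,R+D$. It has $O(D^6)\le k$ participants. Let $\mathcal V$ be the multiset of their rungs. The steps $\Delta_a=\theta^a-\theta^{a-1}$ increase with $a$ and lie in $[\delta,2\delta]$ for $1\le a\le R+D$. In particular, $a\delta\le\theta^a-1\le2a\delta$.

    All bids in our scenes will lie on these rungs, so each scene has
    \[
        Y\le(D+1)(R+D+1)\cdot2(R+D)\delta\le D^{12}\delta.
    \]
    It suffices to find one with $S_\theta\ge\delta$. Suppose there is none.

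    \medskip\noindent{\em Step 1: the scenes.}
    We use $G$ for a multiset of {\em gaps} in $\{0,\dots,R-1\}$, and $E$ for a set of {\em extras} in $\{R+1,\dots,R+D\}$. For $|G|=|E|=h$ with $1\le h\le D$, define scene $(G,E)$ by letting exactly
    \[
        y_a=\#\{g\in G:g\le a\}-\#\{e\in E:e\le a\}
    \]
    participants on rung $a$ use multiplier $\theta$, where gaps are counted with multiplicity. Note that $0\le y_a\le h$ and $y_{R+D}=0$. Each overbidder bids one rung above her value. So rung $a$ receives $D+1-y_a+y_{a-1}$ bids, with $y_{-1}=0$, and the multiset of bids is $\mathcal V-G+E$.

    For $|G|=|E|+1$, let $T_{G,E}$ be the threshold at the view $\mathcal V-G+E$, and define
    \[
        U(G,E)=\Ex\big[(\theta^R-T_{G,E})^+\big],\qquad
        \omega_a(G,E)=\Delta_a\Pr\big[\theta^{a-1}<T_{G,E}\le\theta^a\big].
    \]
    The first is what this view is worth to a bidder of value $\theta^R$. The second bounds the expected overcharge of an overbidder who has this view and bids on rung $a$. Since $\theta^R-\theta^a\ge(R-a)\Delta_a$,
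    \begin{equation}\label{eq:U}
        U(G,E)\ge\sum_{a=1}^{R-1}(R-a)\,\omega_a(G,E).
    \end{equation}

    \medskip\noindent{\em Step 2: the slack of a scene.}
    In scene $(G,E)$, exactly $y_{a-1}\le h$ overbidders bid on rung $a$. If $T$ is their threshold, each has slack at least
    \[
        \Ex\big[(\theta^{a-1}-T)^+\big]-\Delta_a\Pr\big[\theta^{a-1}<T\le\theta^a\big].
    \]
    For $a<R$, the threshold is $T_{G+a,E}$, so the slack is at least $-\omega_a(G+a,E)$. For each of the $D+1$ rungs $a\ge R$, the subtracted term is at most $2\delta$. If moreover $a=e\in E$, the threshold is $T_{G,E-e}$, so the first term is at least $U(G,E-e)$. In that case $y_{e-1}$ equals $m_E(e)=\#\{e'\in E:e'\ge e\}$. Altogether,
    \begin{equation}\label{eq:slack}
        \delta>S_\theta\ge\sum_{e\in E}m_E(e)\,U(G,E-e)-h\sum_{a=1}^{R-1}\omega_a(G+a,E)-2h(D+1)\delta.
    \end{equation}
    Because the extras are distinct, $\sum_{e\in E}m_E(e)=h(h+1)/2$.

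    \medskip\noindent{\em Step 3: averaging over gaps.}
    Let $\mu(G)=\prod_{g\in G}(R-g)^{-1}$, with multiplicity, and define
    \[
        Z_h=\sum_{|G|=h}\mu(G),\qquad
        \Phi(E)=\sum_{|G|=|E|+1}\mu(G)\,U(G,E),\qquad
        \phi_h=\min_{|E|=h}\Phi(E).
    \]
    We have $\mu(G+a)(R-a)=\mu(G)$, and the map $(G,a)\mapsto(G+a,a)$ is injective. So for $|E|=h$, inequality \eqref{eq:U} gives
    \[
        \sum_{|G|=h}\mu(G)\sum_{a=1}^{R-1}\omega_a(G+a,E)\le\Phi(E).
    \]
    Multiply \eqref{eq:slack} by $\mu(G)$ and sum over $|G|=h$ to get
    \[
        h\,\Phi(E)\ge\frac{h(h+1)}2\,\phi_{h-1}-\big(2h(D+1)+1\big)\delta Z_h.
    \]
    Hence $\phi_h\ge\frac{h+1}2\phi_{h-1}-(2D+3)\delta Z_h$ for $1\le h\le D$. Multiplying by $2^h/(h+1)!$ and telescoping,
    \begin{equation}\label{eq:tele}
        \phi_0\le\frac{2^D}{(D+1)!}\,\phi_D+(2D+3)\,\delta\sum_{h=1}^D\frac{2^h}{(h+1)!}\,Z_h.
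    \end{equation}
    To bound the right side, observe that
    \[
        \sum_{h\ge0}2^{-h}Z_h=\prod_{d=1}^R\Big(1-\frac1{2d}\Big)^{-1}=4^R\Big/\binom{2R}{R}\le2\sqrt R.
    \]
    Since $4^h/(h+1)!\le3$ for all $h$, the sum in \eqref{eq:tele} is at most $6\sqrt R$. Since thresholds are at least $1$, we have $U\le2R\delta$, and so $\phi_D\le2R\delta Z_{D+1}\le2^{D+3}R^{3/2}\delta$. With $R=D^5$, this gives
    \begin{equation}\label{eq:upper}
        \frac{\phi_0}{\delta}\le\frac{8\cdot4^DR^{3/2}}{(D+1)!}+6(2D+3)\sqrt R=O(D^{7/2}).
    \end{equation}

    \medskip\noindent{\em Step 4: the truthful scene.}
    Let $x_a$ be the winning probability on rung $a$ when everyone is truthful. This scene is balanced and $\rho\ge1/D$, so
    \[
        2(R+D)\delta\sum_ax_a\ge\sum_ax_a(\theta^a-1)\ge\frac1D\sum_a(\theta^a-1)\ge\frac{(R+D)^2\delta}{2D}.
    \]
    Therefore $\sum_{a<R}x_a\ge R/(4D)-(D+1)$. A participant on rung $a<R$ has threshold $T_{\{a\},\emptyset}$ in this scene, so $U(\{a\},\emptyset)\ge x_a(R-a)\delta$. It follows that
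    \[
        \frac{\phi_0}{\delta}\ge\sum_{a<R}x_a\ge\frac{D^4}4-D-1.
    \]
    This contradicts \eqref{eq:upper} for large $k$.
\end{proof}

The third lemma shows that a few decoys are enough to make net revenue small.

\begin{lemma}\label{lem:hide}
    Let $B=k/D^{18}$. There is a scene with all multipliers in $[1,\bar\theta]$, and a number $P>0$, such that
    \[
        \opt\ge(\ln B-2)P,\qquad Y\le\big(1+O(1/D)\big)P,\qquad\sum_{\theta>1}(-S_\theta)^+=O(P/D^{13}).
    \]
\end{lemma}
\begin{proof}
    Let $N=k/2$, $\varepsilon=(\bar\theta-1)/B$ and $P=\varepsilon N$. Let $\beta_\ell=(1+1/D)^\ell$, for $0\le\ell<L$, be the powers of $1+1/D$ in $[1,B]$. Then $D\ln B\le L=O(D^2)$. Set $n_\ell=\lfloor N/((D+1)\beta_\ell)\rfloor$. Summing a geometric series gives
    \begin{equation}\label{eq:tail}
        \sum_{\ell'\ge\ell}n_{\ell'}\le N/\beta_\ell.
    \end{equation}

    The auction has $n_\ell$ {\em regular} participants at each level $\ell$. They use multiplier $1+\varepsilon/k$, and their values are chosen so that they bid $1+\varepsilon\beta_\ell$. Each bids at most $2\varepsilon/k$ above her value, which totals at most $\varepsilon$. The auction also has $J=LQ$ {\em decoys} of value $1$, where $Q=LD$, so $J=O(D^5)$. There are at most $N+J\le k$ participants. Hence
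    \[
        \opt\ge\varepsilon\sum_\ell n_\ell\beta_\ell-\varepsilon
        \ge\varepsilon\Big(\frac{LN}{D+1}-LB-1\Big)\ge(\ln B-2)P,
    \]
    where we used $\ln B\le D$ and $LB+1\le N$.

    For $y\in\{0,\dots,Q-1\}^L$, define scene $y$ by letting $y_\ell$ decoys use multiplier $1+\varepsilon\beta_\ell$, for each $\ell$. The other decoys are truthful. Consider a regular participant at level $\ell$, and let $z=y-\mathbf e_\ell$, where $\mathbf e_\ell$ is a unit vector. She sees $n_{\ell'}+z_{\ell'}$ bids at each level $\ell'$, and all remaining bids equal $1$. So her view depends only on $z$. Call her threshold $T_z$. The number of possible vectors $z$ is at most $Q^L+LQ^{L-1}=(1+1/D)Q^L$.

    For every number $T\ge1$, applying \eqref{eq:tail} to the lowest level that bids at least $T$, if there is one, gives
    \[
        \sum_\ell n_\ell\,(T-1)\one\{T\le1+\varepsilon\beta_\ell\}\le P.
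    \]
    Sum the net revenue from regular participants over all $Q^L$ scenes, and group the terms by $z$. Each pair $(z,\ell)$ occurs at most once and all terms are nonnegative, so the total is at most $(1+1/D)Q^LP$. In some scene, then, regular participants add at most $(1+1/D)P$ to $Y$.

    In this scene, decoys add at most $\varepsilon JB=O(P/D^{13})$ to $Y$. Finally, $\sum_\theta(-S_\theta)^+$ is at most the total excess of bids over values, which is at most $\varepsilon(1+JB)=O(P/D^{13})$.
\end{proof}

The three lemmas combine as follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    If $\rho<1/D$, we are done. Otherwise, start with the scene of Lemma~\ref{lem:hide}. For each $\theta$ with $S_\theta<0$, add the scene of Lemma~\ref{lem:source}, weighted to cancel the deficit. This does not affect the slack of any other multiplier. It raises $Y$ by at most $D^{12}\cdot O(P/D^{13})$ in total, and does not lower $\opt$. Now every $S_\theta$ is nonnegative, and Lemma~\ref{lem:burn} gives
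    \[
        \rho\le\frac{1+O(1/D)}{\ln k-18\ln D-2}=\frac1{\ln k-O(\ln\ln k)}.\qedhere
    \]
\end{proof}

\subsection{Comparison with Bidder-Dependent Cost Multipliers}
\label{sec:bidder}

We end by checking that the second mechanism of \citet{DMMZZ23} keeps its guarantee. The argument is theirs, with one added counting step.

\paragraph{The mechanism.}
Fix an optimal allocation that serves only positive margins, and let $O_i$ be the auctions where it serves $i$. Define $\alpha_i$ by $\sum_{j\in O_i}w_ju_{i,j}=2\alpha_i\sum_{j\in O_i}w_jc_{i,j}$, with $\alpha_i=0$ if $O_i$ is empty. In each auction, discard bids below $(1+\alpha_i)c_i$, and serve up to $k$ remaining bidders in order of $b_i-c_i$. A winner pays $c_i+\max\{\alpha_ic_i,q\}$, where $q$ is the largest cost-adjusted bid of a remaining loser, or $0$ if there is none.

\begin{proposition}
    With any number of identical slots, this mechanism has $\mix\ge1/4$.
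\end{proposition}
\begin{proof}
    Call $i$ conservative if $\theta_i<1+\alpha_i$. Such a bidder wins only at positive margins. Credit each win with its net revenue, plus its margin if the winner is conservative. Every bidder contributes nonnegative total welfare, since her slack is nonnegative and her payments cover her costs. With Lemma~\ref{lem:rev}, this bounds the frequency-weighted total credit by $2W$.

    For $j\in O_i$, let $d_{i,j}=(u_{i,j}-\alpha_ic_{i,j})^+$ if $i$ is conservative, and $d_{i,j}=\alpha_ic_{i,j}$ otherwise. By the choice of $\alpha_i$, we have $\sum_i\sum_{j\in O_i}w_jd_{i,j}\ge\opt/2$. If $d_{i,j}>0$, then $i$ is not discarded in $j$, and $b_{i,j}-c_{i,j}\ge d_{i,j}$. If she wins, her own credit covers $d_{i,j}$. If she loses, all $k$ slots are filled, each with net revenue at least $d_{i,j}$. Such losers can then be matched to distinct winners outside the optimal allocation. Thus $2W\ge\opt/2$.
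\end{proof}

\section{Conclusion}

With user costs, the constant guarantee of auction-dependent tuning depends on having few slots. For $k$ identical slots, multiplier rules achieve exactly $1/(k+1)$. Local anonymous mechanisms achieve $(1+o(1))/\ln k$ and no more, where the impossibility for randomized mechanisms allows utility maximizers. Two questions remain. We do not know whether that impossibility holds with value maximizers alone, for randomized mechanisms that always have an equilibrium. We also do not know whether anonymous mechanisms can do better when they are tuned to the entire market instead of one auction at a time.

\end{document}
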